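# Coherence in Power Networks with Blindly Wired Distributed Integral Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed averaging PI (DAPI) frequency control when the communication graph must be chosen without knowledge of the power network. Performance is the expected lack of frequency coherence after random load steps. The model is linearized and noise-free, both graphs are undirected, machine parameters lie in a fixed range, and both graphs are connected through edges whose weights do not shrink with the network size $n$. All results hold up to additive and multiplicative constants. We show that a ring through the generators in uniformly random order is optimal among all blind designs, on every power network simultaneously. Its expected cost equals that of droop control on the *Cartesian square* of the network. This cost is always $O(\log n)$, it is $\Theta(\log n)$ on a path, and it is bounded on two-dimensional lattices. In contrast, every deterministic communication graph costs $\Theta(n)$ on some path, and expanders do no better than droop control. We also determine the cost of a randomly placed two-dimensional torus, which is $\Theta(\log\log n)$ when the power network is itself such a torus.

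## I. Introduction

Secondary control returns a power system to its nominal frequency after a load change and divides the extra generation among the machines. The DAPI controller does this without a central unit. Each generator integrates its own frequency error and averages the result with its neighbors in a communication graph [2]. The closed loop therefore contains two graphs, one given and one to be designed.

Andreasson, Tegling, Sandberg and Johansson [1] measured the transient by a *synchronization norm*, the expected accumulated spread of the frequencies after random load steps. Under droop control, its square grows like $n$ on a path and like $\log n$ on a two-dimensional lattice, as in the coherence theory of [3]. They proved that it stays bounded under DAPI control. Their result assumes identical machines and a communication Laplacian proportional to that of the power network. The designer must thus know the grid and copy it.

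Proportional Laplacians are also assumed in [4], [5]. In [6] the averaging operator may differ from the physical one, but both are translation invariant on the same lattice, so they commute. That work, which treats white noise inputs, observes that averaging with a spectral gap brings back the scaling of static feedback. The step-response cost was extended to proportionally heterogeneous machines, without a communication layer, in [7]. Communication graphs have been optimized numerically for a known grid [8], and rings have been compared with other graphs in simulations of a different controller [9]. Design with limited knowledge of the plant has been studied for other control problems [10].

In this paper, we ask how much of the coherence found in [1] survives if the communication graph is wired *blindly*. We are not aware of earlier work on this question. The two Laplacians then have unrelated eigenvectors, and the modal decomposition of [1] is unavailable.

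We answer the question for heterogeneous machines with parameters in a fixed range and for edge weights that do not shrink with $n$. Let $\lambda_1\le\dots\le\lambda_{n-1}$ be the nonzero Laplacian eigenvalues of the power network. Our main result is that, up to additive and multiplicative constants, the best expected squared norm of a blind design is

$$\Gamma=\frac1{n^2}\sum_{j=1}^{n-1}\frac{j}{\lambda_j},$$

and that a uniformly random ring attains it. The quantity $\Gamma$ is comparable to the droop cost of the Cartesian product of the network with itself. In this sense, the random ring doubles the dimension of the grid. The worst-case cost over power networks is therefore of order $1$ for a designer who knows the grid, $\log n$ for a blind designer who randomizes, and $n$ for a blind designer who does not.

Section II introduces the model. Section III evaluates performance for arbitrary pairs of graphs and proves the lower bound. Section IV treats the optimal blind design. Section V works out lattice examples, and Section VI concludes.

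## II. Problem setup

### A. Definitions

Throughout, $n\ge4$, $\mathbf 1$ is the all-ones vector, and $\Pi=I-\frac1n\mathbf 1\mathbf 1^T$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\dagger$ for the pseudoinverse.

The notation $a\lesssim b$ means $a\le cb$, where $c$ depends only on the constant $\kappa$ of Section III. We write $a\asymp b$ if $a\lesssim b\lesssim a$. For symmetric matrices these symbols refer to the semidefinite order $\preceq$.

### B. DAPI controlled power system

The linearized swing equations under DAPI control are [1]

$$\dot\delta=\omega,\qquad M\dot\omega=-L\delta-D\omega-z+P,\qquad Q\dot z=\omega-Cz. \tag{$\mathcal S$}$$

Here $\delta$, $\omega$ and $z$ are the phase angles, frequency deviations and integral states, and $P$ is the load step. The diagonal matrices $M,D,Q$ contain the inertias $m_v$, dampings $d_v$ and controller constants $q_v$ of the buses $v$.

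The matrices $L$ and $C$ are the weighted Laplacians of the power network $\mathcal G$ and of the communication graph. Both graphs are undirected and connected. Their eigenvalues are $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$ and $0=\mu_0<\mu_1\le\dots\le\mu_{n-1}$, respectively.

### C. Blind communication designs

A *blind design* is a random communication graph whose distribution does not depend on $\mathcal G$ and is invariant under relabeling of the buses. The graph is drawn once and then kept fixed.

A *randomly placed copy* of a weighted graph is obtained by assigning its vertices to the buses through a uniformly random bijection. Every blind design is a mixture of such copies. The *random ring* is the randomly placed $n$-cycle with a common gain on all links.

### D. Performance metric

As in [1], the initial state is zero, $P\sim\mathcal N(0,I)$, and

$$\|\mathcal S\|_{\rm sync}^2=\frac1n\,\mathbb E_P\int_0^\infty|\Pi\omega(t)|^2\,dt .$$

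Since we study scaling with $n$, we use the cost $V=1+\|\mathcal S\|^2_{\rm sync}$. From now on, $\mathbb E$ denotes expectation over the design.

For identical machines with damping $d$, droop control has squared norm $\Delta(\mathcal G)/(2d)$ [1, Theorem 1], where

$$\Delta(\mathcal G)=\frac1n\sum_{j=1}^{n-1}\frac1{\lambda_j}.$$

The Cartesian square $\mathcal G\,\square\,\mathcal G$ has eigenvalues $\lambda_i+\lambda_j$. There are $2j+1$ pairs of indices with maximum $j$, so

$$\Gamma\le\Delta(\mathcal G\,\square\,\mathcal G)=\frac1{n^2}\sum_{(i,j)\ne(0,0)}\frac1{\lambda_i+\lambda_j}\le3\Gamma. \tag{1}$$

## III. Evaluating performance

Fix $\kappa\ge1$.

**Assumption 1 (Bounded heterogeneity).** All $m_v,d_v,q_v$ lie in $[1/\kappa,\kappa]$.

**Assumption 2 (Non-vanishing weights).** In each of the two graphs, the edges of weight at least $1/\kappa$ form a connected spanning subgraph.

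No bound on the degrees is needed. Our first theorem replaces the dynamics by a family of positive definite matrices.

**Theorem 1 (Performance calculation).** *Let Assumption 1 hold. Then*

$$\boxed{V\asymp1+\Phi,\qquad \Phi=\frac1n\int_0^1\operatorname{tr}A_\nu^{-2}\,d\nu,\qquad A_\nu=L+\nu I+\nu(\nu I+C)^{-1}.}$$

*Proof.* For $P=0$, the energy $\frac12(\delta^TL\delta+\omega^TM\omega+z^TQz)$ has derivative $-\omega^TD\omega-z^TCz$. If this vanishes identically, then $\omega=0$, $z$ is parallel to $\mathbf 1$, and $L\delta=-z$. This forces $z=\Pi\delta=0$. The dynamics of $(\Pi\delta,\omega,z)$ are therefore asymptotically stable, and after a step they converge to an equilibrium with $\omega=0$.

The Laplace transform of $\omega$ is $G(s)P$, where $G(s)^{-1}=L+s^2M+sD+s(sQ+C)^{-1}$. Hence

$$\|\mathcal S\|^2_{\rm sync}=\frac1{\pi n}\int_0^\infty\|\Pi G(\mathrm i\nu)\|_F^2\,d\nu .$$

The derivative of the state solves the unforced system from $(0,M^{-1}P,0)$. The energy identity gives $\int\dot\omega^TD\dot\omega\,dt\le\frac12P^TM^{-1}P$, and so $\frac1{\pi n}\int_0^\infty\nu^2\|G(\mathrm i\nu)\|_F^2\,d\nu\le\kappa^2/2$. Frequencies $\nu\ge1$ thus contribute at most $\kappa^2/2$.

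Now let $0<\nu\le1$. For $\mu\ge0$, the real and imaginary parts of $\mathrm i\nu/(\mathrm i\nu+\mu)$ are nonnegative. Their sum is between one and two times $\nu/(\nu+\mu)$. Diagonalizing $Q^{-1/2}CQ^{-1/2}$, we obtain real symmetric $X,Y\succeq0$ with

$$\mathrm i\nu(\mathrm i\nu Q+C)^{-1}=X+\mathrm iY,\qquad X+Y\asymp\nu(\nu Q+C)^{-1}\asymp\nu(\nu I+C)^{-1}.$$

Put $\beta=2\kappa^2$. Then $(1-\mathrm i\beta)G(\mathrm i\nu)^{-1}=H_1+\mathrm iH_2$, where

$$H_1=L+X+\beta Y+\nu(\beta D-\nu M),\qquad H_2=\nu D+Y-\beta(L+X-\nu^2M).$$

Since $\beta D-\nu M\succeq\kappa I$, we have $H_1\asymp A_\nu$ and $\pm H_2\lesssim H_1$. Thus

$$G(\mathrm i\nu)=(1-\mathrm i\beta)\,H_1^{-1/2}UH_1^{-1/2},\qquad U=(I+\mathrm i\Theta)^{-1},$$

with $\Theta$ real symmetric and $\|\Theta\|\lesssim1$.

Because $\|U\|\le1$, the Cauchy–Schwarz inequality gives

$$\|H_1^{-1/2}UH_1^{-1/2}\|_F^2=\operatorname{tr}(U^*H_1^{-1}UH_1^{-1})\le\operatorname{tr}H_1^{-2}.$$

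Conversely, the real part of $H_1^{-1/2}UH_1^{-1/2}$ is $H_1^{-1/2}(I+\Theta^2)^{-1}H_1^{-1/2}\gtrsim H_1^{-1}$. By monotonicity of eigenvalues, $\|G(\mathrm i\nu)\|_F^2\asymp\operatorname{tr}A_\nu^{-2}$.

It remains to account for $\Pi$. Since $A_\nu\mathbf 1=(1+\nu)\mathbf 1$, for every $\epsilon>0$,

$$\|(I-\Pi)G(\mathrm i\nu)\|_F^2\lesssim\tfrac1n(\mathbf 1^TH_1^{-1}\mathbf 1)\operatorname{tr}H_1^{-1}\lesssim\operatorname{tr}A_\nu^{-1}\le\epsilon\operatorname{tr}A_\nu^{-2}+n/\epsilon .$$

Taking $\epsilon$ small in terms of $\kappa$ yields $n+\|\Pi G(\mathrm i\nu)\|_F^2\asymp n+\operatorname{tr}A_\nu^{-2}$. Integration over $\nu$ completes the proof. ∎

Since $A_\nu\succeq L+\nu I$, every communication graph satisfies

$$V\lesssim1+\Delta(\mathcal G). \tag{2}$$

If $C=\gamma L$, each nonzero mode of $A_\nu$ is at least $\lambda_j+\frac12\min\{1,\nu/(\gamma\lambda_j)\}$, and integration gives $\Phi\le4+2\gamma$. The boundedness found in [1] therefore persists for heterogeneous machines.

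To use Assumption 2, define for $\sigma>0$

$$R_\sigma=\sigma\Pi(L+\sigma I)^{-1},\qquad r_\sigma=\operatorname{tr}R_\sigma=\sum_{j\ge1}\frac{\sigma}{\lambda_j+\sigma}.$$

Note that $0\preceq R_\sigma\preceq I$. The next lemma is a standard consequence of connectivity.

**Lemma 1.** *Under Assumption 2, every diagonal entry of $R_\sigma$ is at most $\sqrt{\kappa\sigma}$. Moreover, $\lambda_j,\mu_j\ge j^2/(4\kappa n^2)$.*

*Proof.* Let $x\perp\mathbf 1$ with $x_v>0$. Take a simple path of edges of weight at least $1/\kappa$ from $v$ to a bus where $x$ is negative. With $y=\max(x,0)$, summing along the path gives

$$x_v^2=\sum_{(a,b)}(y_a-y_b)(y_a+y_b)\le2|x|\sqrt{\kappa\,x^TLx}\le\sqrt{\kappa/\sigma}\;x^T(L+\sigma I)x .$$

Hence $[R_\sigma]_{vv}=\sigma\max_{x\perp\mathbf 1}x_v^2/x^T(L+\sigma I)x\le\sqrt{\kappa\sigma}$. For $\sigma=\lambda_j$ we get $j/2\le r_\sigma\le n\sqrt{\kappa\lambda_j}$. The same argument applies to $C$. ∎

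In particular, $\Delta(\mathcal G)\lesssim n$ and $\Gamma\lesssim\log n$.

**Theorem 2 (Limitation of blind designs).** *Let Assumptions 1 and 2 hold. A randomly placed copy of a graph with eigenvalues $\mu_i$ satisfies*

$$\mathbb EV\gtrsim1+\frac1n\sum_{j=1}^{n-1}\frac{h_j}{\lambda_j},\qquad h_j=\Big(1+\frac1n\sum_{i>j/4}\frac1{\mu_i}\Big)^{-1}. \tag{3}$$

*Consequently, every blind design satisfying Assumption 2 has, on every power network,*

$$\boxed{\mathbb EV\gtrsim1+\Gamma.}$$

*Proof.* Fix $j$ and put $T=\sum_{i>j/4}1/\mu_i$. Let $B$ be obtained from $C^\dagger$ by setting its $\lfloor j/4\rfloor$ largest eigenvalues to zero, with the choice of eigenvectors made before the placement. By permutation invariance, $\mathbb EB=\frac{T}{n-1}\Pi$.

Compress $B$ to the span of the eigenvectors of $L$ belonging to $\lambda_1,\dots,\lambda_j$. The compression has expected trace $jT/(n-1)$, so with probability at least $1/2$ its trace is at most $2jT/(n-1)$. On this event, at most $j/4$ of its eigenvalues exceed $8T/(n-1)$.

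Restrict to vectors in this span that are orthogonal to the corresponding eigenvectors and to the $\lfloor j/4\rfloor$ eigenvectors removed from $C^\dagger$. They form a subspace of dimension at least $j/2$, on which

$$x^TA_\nu x\le(\lambda_j+\nu)|x|^2+\nu\,x^TBx\le(\lambda_j+11\nu/h_j)|x|^2 .$$

Let $\alpha_l(\nu)$ be the $l$-th smallest eigenvalue of $A_\nu$. By the min–max principle, $\alpha_{\lceil j/2\rceil}(\nu)\le12\lambda_j$ for all $\nu\le h_j\lambda_j$ on this event. If $\lambda_j\le1$, it follows that

$$\mathbb E\int_0^1\alpha_{\lceil j/2\rceil}(\nu)^{-2}\,d\nu\ge\frac{h_j}{288\lambda_j}.$$

When we sum over $j$, each index $\lceil j/2\rceil$ occurs at most twice. The terms with $\lambda_j>1$ contribute at most $1$ to (3). Theorem 1 now gives (3).

Finally, Lemma 1 gives $T\le32\kappa n^2/j$, so $h_j\gtrsim j/n$. The bound $1+\Gamma$ follows for each randomly placed copy, and hence for mixtures. ∎

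Invariance under relabeling is not a real restriction. For any other design chosen independently of $\mathcal G$, averaging shows that the bound $1+\Gamma$ holds for some labeling of the buses of $\mathcal G$.

### A. Implications for large-scale networks

Suppose that the communication topology is itself coherent, meaning that $\frac1n\sum_i1/\mu_i$ is bounded. Expanders and three-dimensional tori are examples. Then $h_j$ is bounded below. By (2) and (3), a randomly placed copy has $\mathbb EV\asymp1+\Delta(\mathcal G)$, with constants that also depend on that bound.

Such graphs therefore lose the entire scaling advantage of DAPI over droop control. A good blind design must have many slow averaging modes.

## IV. Optimizing blind DAPI performance

We first show that randomization is necessary, and then that the random ring attains the bound of Theorem 2.

### A. Special case: deterministic graphs

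**Theorem 3 (Performance without randomization).** *Let Assumption 1 hold. For every fixed communication graph satisfying Assumption 2, there is a power network on the same buses, a path with unit weights, for which $V\asymp n$.*

*Proof.* Choose a spanning tree of communication links of weight at least $1/\kappa$. Pair up the buses, leaving one out if $n$ is odd, so that the total tree distance between partners is minimal. The tree paths joining partners are edge-disjoint. Indeed, if two of them shared an edge, pairing the endpoints on each side of that edge would reduce the total.

Place the $l$-th pair at positions $l$ and $n+1-l$ of the power network, and any unpaired bus in the middle. The unit eigenvector $x_l=\sqrt{2/n}\cos(\pi(l-\frac12)/n)$ of $L$ has eigenvalue at most $\pi^2/n^2$. It takes opposite values on partners and vanishes on the unpaired bus.

Sending a flow $x_l$ along the $l$-th tree path produces the injections $x$ with energy at most $\kappa(n-1)\cdot2/n$. By Thomson's principle, $x^TC^\dagger x\le2\kappa$. Hence $x^TA_\nu x\lesssim n^{-2}$ for $\nu\le n^{-2}$, and $\Phi\gtrsim n^{-1}\cdot n^{-2}\cdot n^4=n$. The upper bound is (2). ∎

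### B. General designs: optimality of the random ring

**Theorem 4 (Optimal blind design).** *Let Assumptions 1 and 2 hold, and let the communication graph be the random ring with gain in $[1/\kappa,\kappa]$. Then*

$$\boxed{\mathbb EV\asymp1+\Gamma\asymp1+\Delta(\mathcal G\,\square\,\mathcal G)\lesssim\log n .}$$

*On every power network, the expected cost of the random ring is thus within a factor depending only on $\kappa$ of that of every blind design satisfying Assumption 2.*

The proof counts small eigenvalues. For $0<\sigma\le1/4$ and $0<\nu\le1$, let $N_\nu(\sigma)$ be the number of eigenvalues of $A_\nu$ below $\sigma/4$. Since $\alpha^{-2}=32\int_{4\alpha}^\infty\sigma^{-3}d\sigma$,

$$\Phi\lesssim1+\frac1n\int_0^{1/4}\Big(\int_0^1N_\nu(\sigma)\,d\nu\Big)\frac{d\sigma}{\sigma^3}. \tag{4}$$

The eigenvectors being counted are orthogonal to $\mathbf 1$, and $A_\nu\succeq L+\nu I$. Therefore

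$$N_\nu(\sigma)\le\#\{j\ge1:\lambda_j<\sigma\}\le2r_\sigma,\qquad N_\nu(\sigma)=0\ \text{ if }\nu\ge\sigma. \tag{5}$$

**Lemma 2.** *Let $K$ be real symmetric with $\nu(\nu I+C)^{-1}\succeq\sigma K$ on $\mathbf 1^\perp$, and let $a\ge1/2$. Then $N_\nu(\sigma)$ is at most the number of eigenvalues of $R_\sigma^{1/2}(aI-K)R_\sigma^{1/2}$ that exceed $1/4$.*

*Proof.* Every nonzero $x$ in the span of the eigenvectors being counted satisfies $x^TLx+\sigma x^TKx<\sigma|x|^2/4$. Write $x=R_\sigma^{1/2}y$ with $y\perp\mathbf 1$, so that $|y|^2=|x|^2+x^TLx/\sigma$. Then

$$y^TR_\sigma^{1/2}(aI-K)R_\sigma^{1/2}y>(a-\tfrac14)|x|^2+x^TLx/\sigma\ge\tfrac14|y|^2 .$$

The min–max principle concludes the proof. ∎

We also use the following result of Tropp [11, Lemma 3.4]. For independent random symmetric matrices $X_i$,

$$\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{X_i}\Big). \tag{6}$$

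Step 2 below adapts Hoeffding's idea of comparing dependent and independent samples through a conditional expectation [12]. Step 3 uses the device behind Minsker's intrinsic-dimension Bernstein inequality [13].

*Proof of Theorem 4.* By Theorems 1 and 2, Lemma 1 and (1), it suffices to show that $\mathbb E\Phi\lesssim1+\Gamma$. We may take the ring gain to be $1$, since this changes $A_\nu$ by a bounded factor.

Denote the random placement by $\rho$. Fix $\sigma\le1/4$ and write $R=R_\sigma$ and $r=r_\sigma$. In Steps 1–3, fix also $\nu$ and an integer $k\ge2$ with

$$4\sigma n\le k\le\frac{\nu n}{8\sigma}. \tag{7}$$

*Step 1: Cutting the ring into arcs.* Independently of $\rho$, draw a uniform starting position and a multinomial vector $(\ell_1,\dots,\ell_k)$ with $n$ trials and equal probabilities. From the starting position, cut the ring into consecutive, possibly empty, arcs of these lengths. Let $b(v)$ be the index of the arc that contains bus $v$. Because $\rho$ is uniform, the labels $b(v)$ are independent and uniform on $\{1,\dots,k\}$.

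Let $H_{vw}=1$ if $b(v)=b(w)$ and $H_{vw}=0$ otherwise, and put $K=\mathbb E[H\mid\rho]$. In the order of the ring, both $K$ and $C$ are circulant. At a nonzero Fourier frequency $\varphi$, the eigenvalue of $C$ is $\mu=4\sin^2(\varphi/2)$, and that of $K$ is

$$\frac1n\,\mathbb E\sum_{i=1}^k\frac{\sin^2(\ell_i\varphi/2)}{\sin^2(\varphi/2)}\le\min\Big\{\frac{4k}{n\mu},\ \frac1n\mathbb E\sum_i\ell_i^2\Big\}\le\min\Big\{\frac{4k}{n\mu},\ 1+\frac nk\Big\}.$$

By (7), $\sigma$ times this eigenvalue is at most $\frac12\min\{\nu/\mu,1\}\le\nu/(\nu+\mu)$. Thus Lemma 2 applies to $K$. We use it with $a=1-1/k$.

*Step 2: Making the arcs independent.* Give each bus $v$ an independent Poisson$(1)$ number of tokens. The first token, if there is one, receives the label $b(v)$. All further tokens receive independent uniform labels. Let $n_{vi}$ be the number of tokens of $v$ with label $i$. Unconditionally, the $n_{vi}$ are independent Poisson$(1/k)$ variables.

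Define the vectors $\xi_i=(n_{vi}-1/k)_{v=1}^n$ and the matrix $W=\sum_i\xi_i\xi_i^T$. With $p=1-e^{-1}$,

$$\mathbb E[n_{vi}-1/k\mid\rho,b]=p\,(1_{\{b(v)=i\}}-1/k).$$

Different buses are conditionally independent, so $\mathbb E[W_{vw}\mid\rho,b]=p^2(H_{vw}-1/k)$ for $v\ne w$. By symmetry among the labels, $\mathbb E[W_{vv}\mid\rho,b]$ is constant and therefore equals $\mathbb EW_{vv}=1$. Hence

$$I-\mathbb E[W\mid\rho]=p^2\big(aI-K+\tfrac1k\mathbf 1\mathbf 1^T\big).$$

Put $Z=R^{1/2}(I-W)R^{1/2}$. Since $R^{1/2}\mathbf 1=0$, we get $\mathbb E[Z\mid\rho]=p^2R^{1/2}(aI-K)R^{1/2}$. By Lemma 2, $N_\nu(\sigma)$ is at most the number of eigenvalues of $\mathbb E[Z\mid\rho]$ above $\eta=p^2/4$.

The function $\psi(x)=e^x-1-x$ is nonnegative, convex, and increasing for $x\ge0$. In particular, $\operatorname{tr}\psi$ is convex on symmetric matrices. Jensen's inequality gives, for every $\theta>0$,

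$$\mathbb EN_\nu(\sigma)\le\frac{\mathbb E\operatorname{tr}\psi(\theta Z)}{\psi(\theta\eta)}. \tag{8}$$

*Step 3: Counting eigenvalues.* We have $Z=\sum_iZ_i$, where the matrices $Z_i=R/k-R^{1/2}\xi_i\xi_i^TR^{1/2}$ are independent, centered, and satisfy $Z_i\preceq I/k$. The entries of $\xi_i$ are independent and centered, with variance and fourth cumulant both equal to $1/k$. Therefore

$$\mathbb E[(\xi_i^TR\xi_i)\,\xi_i\xi_i^T]=k^{-2}(rI+2R)+k^{-1}\operatorname{diag}(R).$$

Together with Lemma 1, this gives

$$\sum_i\mathbb EZ_i^2\preceq wR,\qquad w=\frac{r+2}k+\sqrt{\kappa\sigma}.$$

Choose $\theta=\eta/(2w)$, so that $\theta/k\le1$, and put $u=\theta^2w=\eta^2/(4w)$. Since $e^x\le1+x+x^2$ for $x\le1$, we have $\log\mathbb Ee^{\theta Z_i}\preceq\theta^2\mathbb EZ_i^2$. By (6), $\mathbb EZ=0$ and $0\preceq R\preceq I$,

$$\mathbb E\operatorname{tr}\psi(\theta Z)\le\operatorname{tr}(e^{uR}-I)\le re^u .$$

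Now $\theta\eta=2u$, and comparing power series shows that $\psi(2u)\ge u^2e^u$. Thus (8) yields

$$\mathbb EN_\nu(\sigma)\le\frac r{u^2}\lesssim r\Big(\frac{(r+2)^2}{k^2}+\sigma\Big). \tag{9}$$

*Step 4: Integration.* By (5), we may assume $\sigma>\lambda_1$, and then $r\ge1/2$. Put $\nu_0=32\sigma(2\sigma+r/n)$. For $\nu\ge\nu_0$ we have $\nu n/(8\sigma)\ge8\sigma n+4r\ge2$. The integer $k=\lfloor\nu n/(8\sigma)\rfloor$ then satisfies $k\ge2$, $k\ge\nu n/(16\sigma)$, and (7).

Using (5) for $\nu<\nu_0$ and for $\nu\ge\sigma$, and (9) otherwise, we obtain

$$\int_0^1\mathbb EN_\nu(\sigma)\,d\nu\lesssim r\nu_0+\int_{\nu_0}^\infty\frac{r^3\sigma^2}{n^2\nu^2}\,d\nu+r\sigma^2\lesssim\frac{\sigma r^2}n+\sigma^2r .$$

Let $g(\sigma)=r_\sigma/(n\sigma)=\frac1n\sum_{j\ge1}(\lambda_j+\sigma)^{-1}$. Substitution in (4) gives

$$\mathbb E\Phi\lesssim1+\int_0^{1/4}(g^2+g)\,d\sigma\lesssim1+\int_0^\infty g^2\,d\sigma .$$

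The function $\frac1n\sum_{j\ge1}e^{-\lambda_jt}$, $t\ge0$, has Fourier transform $\hat f(\sigma)=\frac1n\sum_{j\ge1}(\lambda_j+\mathrm i\sigma)^{-1}$. For $\sigma>0$, we have $g\le\operatorname{Re}\hat f-\operatorname{Im}\hat f\le\sqrt2\,|\hat f|$. By Plancherel's theorem and (1),

$$\int_0^\infty g^2\,d\sigma\le\frac{2\pi}{n^2}\sum_{i,j\ge1}\frac1{\lambda_i+\lambda_j}\le6\pi\Gamma .$$

This concludes the proof. ∎

Suppose that a family of networks has $\lambda_j\ge c(j/n)^{2/s}$ for all $j$, with fixed $c>0$ and spectral dimension $s>1$. Then $\Gamma$ is bounded. For the corresponding bound on droop control one needs $s>2$. On a path, $\lambda_j\asymp(j/n)^2$ and $\Gamma\asymp\log n$, so the logarithm in Theorem 4 is unavoidable.

Adding a second ring can remove the benefit entirely. The union of two independent random rings with unit gains has $\mu_1\ge1/2$ with probability tending to one [14]. By Section III-A, its expected cost is then of order $1+\Delta(\mathcal G)$. On a path, the second ring raises the cost from order $\log n$ to order $n$.

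## V. Examples

Section III-A and Theorem 4 cover randomly placed tori of dimensions three and one. The two-dimensional case shows what happens when a planar lattice is given the right communication topology with the wrong placement.

**Theorem 5 (Two-dimensional communication).** *Let Assumptions 1 and 2 hold, and let $n\ge9$ be a square. Let the communication graph be a randomly placed $\sqrt n\times\sqrt n$ torus with unit gains. Then*

$$\mathbb EV\asymp1+\frac1n\sum_{j=1}^{n-1}\frac1{\lambda_j\log(en/j)} .$$

*Proof.* The torus has $\mu_i\asymp i/n$. Hence $h_j\gtrsim1/\log(en/j)$, and the lower bound follows from (3).

For the upper bound, let $\lambda_1<\sigma\le1/4$ and $\tau=\sigma^{1/4}$. Lemma 1 gives $1/n\lesssim\tau$. Put

$$F=\Pi(\tau I+C)^{-1},\qquad f=\frac{\operatorname{tr}F}{n-1},\qquad K=F/f .$$

Summing over the $\mu_i$ gives $f\gtrsim\log(1/\sigma)$ and $\|K\|_F^2\lesssim n/\tau$. If $\sigma/f\le\nu<\sigma$, then $\nu\le\tau$, so $\nu(\nu I+C)^{-1}\succeq\nu F\succeq\sigma K$. Thus Lemma 2 applies, and we take $a=1$.

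By vertex transitivity, $B=\Pi-K$ has zero diagonal. It also has zero row sums, and $\|B\|_F\le\|K\|_F$. The symmetric matrices with zero diagonal and zero row sums form an absolutely irreducible representation of the symmetric group, of dimension $n(n-3)/2$. It is the one indexed by the partition $(n-2,2)$; see [15]. Schur orthogonality gives, for fixed unit vectors $x,y$,

$$\mathbb E(x^TBy)^2\le\frac{2\|B\|_F^2}{n(n-3)} .$$

Expanding in the eigenvectors of $R_\sigma$, and using $r_\sigma\le n\sqrt{\kappa\sigma}$, we find

$$\mathbb EN_\nu(\sigma)\le16\,\mathbb E\|R_\sigma^{1/2}BR_\sigma^{1/2}\|_F^2\lesssim\frac{r_\sigma^2}{n\tau}\lesssim r_\sigma\sigma^{1/4}.$$

For all other $\nu$ we use (5). Then (4) gives

$$\mathbb E\Phi\lesssim1+\frac1n\sum_{0<\lambda_j<1/4}\int_{\lambda_j}^{1/4}\frac{d\sigma}{\sigma^2\log(1/\sigma)}+\frac1n\sum_{j\ge1}\int_0^\infty\frac{\sigma^{-3/4}\,d\sigma}{\lambda_j+\sigma}.$$

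The first integral is $\lesssim1/(\lambda_j\log(1/\lambda_j))$, and the second is a constant times $\lambda_j^{-3/4}$. Hence

$$\mathbb E\Phi\lesssim1+\frac1n\sum_{j\ge1}\frac1{\lambda_j\log(e+1/\lambda_j)} .$$

The terms with $\lambda_j\ge\sqrt{j/n}$ contribute at most $2$. For the others, $\log(e+1/\lambda_j)\gtrsim\log(en/j)$. Theorem 1 completes the proof. ∎

The table gives the order of $\mathbb EV$ for unit weights, at sizes for which the graphs exist. It follows from the results above and from $\lambda_j\asymp(j/n)^{2/s}$ in dimension $s$. The last column is also the order of the droop cost.

| Power network | $C=L$ | Random ring | Randomly placed 2D torus | Randomly placed 3D torus or expander |
|---|---|---|---|---|
| Path | $1$ | $\log n$ | $n/\log n$ | $n$ |
| 2D torus | $1$ | $1$ | $\log\log n$ | $\log n$ |
| 3D torus | $1$ | $1$ | $1$ | $1$ |

## VI. Discussion

We have determined, up to constants, the best coherence that DAPI control can achieve when its communication graph is chosen without knowledge of the grid. Under Assumptions 1 and 2, a single design, the random ring, is optimal on all networks. Knowing the grid saves at most a factor of order $\log n$, and only a constant factor when the spectral dimension exceeds one.

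The lower bounds rely on link gains that do not shrink with $n$. As $C\to0$, the controller approaches decentralized PI control and Theorem 1 gives a bounded cost. That limit gives up power sharing and robustness to measurement errors [1], [5].

The optimality of the ring concerns only the noise-free synchronization norm. A ring averages slowly, and we make no claim about the speed of power sharing. Measurement noise favors well-connected communication graphs [5], [6], whereas Theorem 2 penalizes them. The best blind design for a criterion that combines these effects remains open.
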